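# Planar Three-Index Assignment Problem via Extreme Point Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Katz-Rogozhnikov and Sviridenko gave a randomized 0.669-approximation algorithm for the maximum weight planar three-index assignment problem with inequality constraints. We give a short proof of their theorem, with a deterministic algorithm and the guarantee $1-\frac{5}{6e}>0.693$ relative to the linear programming relaxation. The algorithm applies the standard randomized rounding to an optimal extreme point in each of the three coordinate directions. The analysis uses linear independence and two elementary inequalities, and needs no numerical computation.

## 1 Introduction

Let $V_1,V_2,V_3$ be sets of size $n\ge 2$, and let every triple $t\in T=V_1\times V_2\times V_3$ have a rational weight $w_t$. A *line in direction* $d\in\{1,2,3\}$ consists of the $n$ triples obtained by varying coordinate $d$ while the other two stay fixed. We write $\mathcal L_d$ for the set of these lines and put $\mathcal L=\mathcal L_1\cup\mathcal L_2\cup\mathcal L_3$. Each triple lies on three lines, one in each direction.

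The planar three-index assignment problem asks for a heaviest set of triples that meets every line at most once. As an integer program it reads

$$\max \sum_{t\in T} w_tx_t, \tag{1}$$

$$\sum_{t\in\ell}x_t\le 1,\qquad \ell\in\mathcal L, \tag{2}$$

$$x_t\in\{0,1\},\qquad t\in T. \tag{3}$$

Its relaxation has $x_t\ge0$ in place of (3), and $\mathrm{LP}$ denotes the optimal value of the relaxation. Like [10], we do not treat the variant with equalities in (2).

**Problem Motivation and Applications:** If $(i,j,k)$ is read as "cell $(i,j)$ holds symbol $k$", the feasible solutions are the partial Latin squares. Extending a partial Latin square by as many entries as possible is a special case with weights in $\{0,1\}$. See [10] for applications to timetabling and optical networks.

**Previous Work:** For Latin square extension, Kumar, Russell and Sundaram [11] obtained the guarantee $1/2$. Gomes, Regis and Shmoys [8] reached $1-1/e$ by a randomized rounding that also works with weights. Hajirasouliha, Jowhari, Kumar and Sundaram [9] proved APX-hardness and obtained $2/3-\varepsilon$ by viewing the problem as 3-set packing. From the same viewpoint, Cygan's algorithm [3] gives $3/4-\varepsilon$ for weights in $\{0,1\}$, and a recent preprint of Wang, Yu and Yu [15] gives $2/3-\varepsilon$ for general weights.

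The closest work is that of Katz-Rogozhnikov and Sviridenko [10], whose guarantee for general weights is 0.669. We know of no other proof of a bound this large.

**Contention Resolution:** The rounding of [8] can draw several triples on one line, and only one of them may be kept. In [10] these conflicts are settled in a correlated way, and the rounding is repeated on the triples that remain unblocked. Bounding the probability of remaining unblocked takes a series of correlation inequalities and a computer minimization of a function of four variables.

We round once per direction and keep the heaviest drawn triple on each line, which is the rule used by Fleischer, Goemans, Mirrokni and Sviridenko [5] for separable assignment problems. No correlations have to be analyzed.

**Our Results:** Put $\rho=1-\frac{5}{6e}=0.6934\ldots$

**Theorem 1** *There is a deterministic polynomial time algorithm that, for arbitrary rational weights, finds a feasible solution of (1)–(3) of weight at least $\rho\cdot\mathrm{LP}$.*

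Since $\mathrm{LP}$ is at least the integer optimum and $\rho>0.669$, this contains the main theorem of [10].

The gain over $1-1/e$ comes from the sparsity of extreme points, which is a classical tool. Lenstra, Shmoys and Tardos [13] turned it into a matching on the support, and Füredi [7] and Chan and Lau [2] applied it to hypergraph matching. Sums of squares of the fractional values on a line already play a role in the scheme of [10]. Our contribution is to show that sparsity makes the plain rounding good enough on average over the three directions.

Section 2 describes the algorithm and Section 3 explains why it should work. Section 4 proves the property of extreme points that we need, Section 5 completes the proof, and Section 6 has closing remarks.

## 2 Basic Algorithm

We use two standard facts [4, 14].

- An optimal extreme point of a linear program over an explicitly given rational polytope can be computed in polynomial time.
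- (Birkhoff–von Neumann.) A nonnegative rational matrix with all row and column sums at most one can be written, in polynomial time, as a convex combination of partial permutation matrices. These are the $\{0,1\}$-matrices with at most one 1 in each row and column.

Compute an optimal **extreme point** $y$ of the relaxation and let $S=\{t:y_t>0\}$. Optimality implies $w_t\ge0$ for $t\in S$. The *rounding in direction 1* has two steps.

1. For each $i\in V_1$, decompose the matrix $Y_i=(y_{ijk})_{j,k}$ into partial permutation matrices. Independently for each $i$, choose one of them, using the coefficients as probabilities. A triple $(i,j,k)$ is *drawn* if the matrix chosen for $i$ has a 1 in position $(j,k)$.
2. On each line in direction 1 that contains drawn triples, keep one of maximum weight and discard the others.

The roundings in directions 2 and 3 are defined by permuting the coordinates. The algorithm performs all three and returns the best result. We derandomize it at the end of Section 5.

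Let $W_d$ be the weight kept by the rounding in direction $d$. For $F\subseteq S$, $\ell\in\mathcal L$ and $\theta\ge0$ define

$$y(F)=\sum_{t\in F}y_t,\qquad p_\ell(F)=1-\prod_{t\in\ell\cap F}(1-y_t),\qquad F_\theta=\{t\in S:w_t>\theta\}.$$

**Lemma 1** *The rounding in direction $d$ produces a feasible solution, and*

$$E(W_d)=\int_0^\infty\sum_{\ell\in\mathcal L_d}p_\ell(F_\theta)\,d\theta. \tag{4}$$

*Proof.* By symmetry let $d=1$. Step 1 draws at most one triple on each line in direction 2 or 3, and step 2 leaves at most one on each line in direction 1. So the result is feasible.

The triples of a line $\ell\in\mathcal L_1$ have different first coordinates. They are therefore drawn independently, each $t$ with probability $y_t$. The weight kept on $\ell$ is nonnegative, and it exceeds $\theta$ exactly when some triple of $\ell\cap F_\theta$ is drawn. This has probability $p_\ell(F_\theta)$. Integrate over $\theta$ and sum over $\ell$. $\square$

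## 3 Intuition Behind Extreme Point Rounding

This section is motivation only.

**Where the factor $1-1/e$ comes from.** If a line carries $r$ values equal to $1/r$, some triple on it is drawn with probability $1-(1-1/r)^r$. This is close to $1-1/e$ only for large $r$. For $r=3$ it is $19/27>0.70$.

**Why extreme points help.** The support of an extreme point has at most as many triples as there are lines meeting it. Each triple is on three lines, so these lines contain at most three support triples on average. The crowded lines may all be parallel, which is why we try every direction.

**Making it work.** The heavy triples might occupy a crowded part of the support. We therefore need sparsity for every set $F_\theta$, and we obtain it by giving each triple of $S$ a line of its own. A line of total value one gains at least $\frac1{2e}\sum y_t^2$ over $1-1/e$. For three values equal to $1/3$ this expression is $\frac1{6e}$, which accounts for the constant $\rho$.

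## 4 The Support of an Extreme Point

**Lemma 2** *There is an injective map $\lambda:S\to\mathcal L$ with $t\in\lambda(t)$ for all $t\in S$.*

*Proof.* Let $A$ be the incidence matrix with rows indexed by $\mathcal L$ and columns indexed by $S$. Suppose that $Av=0$ for some $v\ne0$, and extend $v$ by zeros outside $S$. For small $\varepsilon>0$, both $y+\varepsilon v$ and $y-\varepsilon v$ are nonnegative and have the same line sums as $y$. This is impossible, because $y$ is an extreme point.

Hence $A$ has a nonsingular $|S|\times|S|$ submatrix. A nonzero term in the expansion of its determinant selects a 1 in every column, in distinct rows. These entries define $\lambda$. $\square$

## 5 Estimating $\sum_\ell p_\ell(F)$

We begin with a second order form of the usual estimate $1-x\le e^{-x}$.

**Lemma 3** *Let $x_1,\dots,x_r\ge0$, $m=\sum_i x_i\le1$ and $s=\sum_i x_i^2$. Then*

$$1-\prod_i(1-x_i)\ \ge\ 1-e^{-m}+\frac{s}{2e}.$$

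*Proof.* We have $s\le m^2\le 1$, and the Cauchy–Schwarz inequality gives $s^2\le m\sum_i x_i^3\le\sum_i x_i^3$. The power series of the logarithm shows that

$$1-x\le e^{-x-x^2/2-x^3/3}\quad(0\le x\le1),\qquad e^{-v-v^2}\le 1-v\quad(0\le v\le\tfrac12).$$

Applying the first inequality to each $x_i$ and the second to $v=s/2$, we get

$$\prod_i(1-x_i)\le e^{-m}e^{-s/2-s^2/3}\le e^{-m}\Big(1-\frac s2\Big)\le e^{-m}-\frac{s}{2e}.\qquad\square$$

**Lemma 4** *If $0\le z\le m\le1$, then*

$$1-e^{-m}+\frac{3z^2}{2e}\ \ge\ \Big(1-\frac7{6e}\Big)m+\frac ze.$$

*Proof.* For fixed $z$, the left side minus the right side is concave in $m$. It therefore suffices to check $m=1$ and $m=z$. At $m=1$ the difference equals $(1-3z)^2/(6e)$. At $m=z$, the bound $1-e^{-z}\ge z-z^2/2$ shows that it is at least

$$\frac{z}{6e}+\Big(\frac3e-1\Big)\frac{z^2}2\ \ge\ 0.\qquad\square$$

The next lemma is the main step.

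**Lemma 5** *Every $F\subseteq S$ satisfies $\sum_{\ell\in\mathcal L}p_\ell(F)\ge3\rho\,y(F)$.*

*Proof.* For each line $\ell$ let

$$m_\ell=\sum_{t\in\ell\cap F}y_t,\qquad s_\ell=\sum_{t\in\ell\cap F}y_t^2.$$

Using Lemma 2, put $z_\ell=y_t$ if $\ell=\lambda(t)$ for some $t\in F$, and $z_\ell=0$ otherwise. Then $0\le z_\ell\le m_\ell\le1$. Every triple of $F$ lies on three lines and is mapped by $\lambda$ to one, so

$$\sum_\ell m_\ell=3y(F),\qquad\sum_\ell z_\ell=y(F),\qquad\sum_\ell s_\ell=3\sum_{t\in F}y_t^2=3\sum_\ell z_\ell^2.$$

These identities and Lemmas 3 and 4 give

$$\begin{aligned}
\sum_\ell p_\ell(F)&\ge\sum_\ell\Big(1-e^{-m_\ell}+\frac{s_\ell}{2e}\Big)
=\sum_\ell\Big(1-e^{-m_\ell}+\frac{3z_\ell^2}{2e}\Big)\\
&\ge\Big(1-\frac7{6e}\Big)\sum_\ell m_\ell+\frac1e\sum_\ell z_\ell
=\Big(3-\frac5{2e}\Big)y(F)=3\rho\,y(F).\qquad\square
\end{aligned}$$

*Proof of Theorem 1.* By Lemmas 1 and 5,

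$$\sum_{d=1}^3E(W_d)=\int_0^\infty\sum_{\ell\in\mathcal L}p_\ell(F_\theta)\,d\theta\ \ge\ 3\rho\int_0^\infty y(F_\theta)\,d\theta=3\rho\sum_{t\in S}w_ty_t=3\rho\cdot\mathrm{LP}.$$

Thus $E(W_d)\ge\rho\cdot\mathrm{LP}$ for some direction $d$. This already proves the guarantee, in expectation, for the randomized algorithm.

To derandomize a rounding, we use conditional expectations. Suppose that some of the $n$ matrices in step 1 have been fixed. The proof of Lemma 1 shows that the conditional expectation of $W_d$ is given by (4), with the corresponding values $y_t$ replaced by the entries of the fixed matrices. The integrand is a step function with breakpoints among the weights, so the integral can be evaluated exactly in polynomial time.

Now fix the matrices one at a time. Each time, choose among the polynomially many candidates one that maximizes the conditional expectation. The result has weight at least $E(W_d)$, so the best of the three directions has weight at least $\rho\cdot\mathrm{LP}$. $\square$

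## 6 Conclusion

The analysis in [10] bounds the selection probability of each triple, whereas ours bounds the total weight. A guarantee for individual triples can be recovered from the decomposition theorem of Carr and Vempala [1], in the packing form of Lavi and Swamy [12]. That theorem takes a polynomial time algorithm that achieves $\alpha\cdot\mathrm{LP}$ for all nonnegative weights, together with any feasible rational point $x$. It expresses $\alpha x$, in polynomial time, as a convex combination of feasible integral solutions. By Theorem 1 it applies with $\alpha=0.693$.

The question in [10] of a rounding that matches the integrality gap is not settled here. Theorem 1 shows that the integer optimum is always at least $\rho\cdot\mathrm{LP}$, and we do not claim that this constant is best possible. It would be interesting to know whether the choice of an extreme point can be combined with repeated rounding as in [10], or with the methods of Feige and Vondrák [6], to improve it.
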